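\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Accept}{Accept}
\DeclareMathOperator{\re}{Re}

\title{Gentle Random Measurements by Deleting the Middle Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{Gentle Random Measurement Lemma} of Bene Watts and Bostanci, which says that a random sequence of measurements that is unlikely to accept cannot move a quantum state far. The proof rests on one observation: deleting the middle measurement of a random sequence has the same effect, in distribution, as deleting the last. Expanding a square and summing a telescoping series then gives the lemma. No blended measurements are needed.

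The argument does not use independence. It therefore also covers measurements drawn without replacement. It applies unchanged to non-projective measurements, and it lowers the constant from $4$ to $2\sqrt3$.
\end{abstract}

\section{Introduction}

A measurement whose outcome is nearly certain does little harm to a quantum state. By the \emph{Gentle Measurement Lemma}~\cite{Winter}, if a two-outcome measurement $M$ is applied to $\rho$ and rejects, the resulting state $\rho'$ satisfies
\[
\|\rho-\rho'\|_1\le 2\sqrt{\Tr[M\rho]}\,.
\]
For a sequence of projective measurements that all reject, Gao~\cite{Gao} proved the same bound with $\sum_i\Tr[M_i\rho]$ under the square root. This sum cannot be replaced by the probability that the sequence ever accepts. A slowly rotating sequence of projectors can carry $|0\rangle$ to $|1\rangle$ while almost never accepting, which is known as the \emph{Anti-Zeno Effect}.

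This effect is the main obstacle in the \emph{Quantum OR} problem. There we hold one copy of $\rho$ and must decide whether some $\Tr[M_i\rho]$ is large or $\sum_i\Tr[M_i\rho]$ is small. Ref.~\cite{Aaronson} proposed applying the measurements at random. Ref.~\cite{HLM} showed that the analysis had overlooked the Anti-Zeno Effect, and solved the problem by other means. In Ref.~\cite{BB}, Bene Watts and Bostanci proved that random sequences are gentle on average, and deduced that the random protocol works. Their proof, the only one we know of, goes through a second measurement process. Here we argue directly from the symmetry of the random sequence.

\subsection{Results}

Let $\rho$ be a state and let $X_1,\dots,X_k$ be a random sequence from a set $\cM=\{M_1,\dots,M_m\}$ of two-outcome measurements, $0\le M_i\le 1$. When $X_t$ rejects, it acts by $K_t=\sqrt{1-X_t}$, which is $1-X_t$ for a projector. Put $T_t=K_t\cdots K_1$. The probability of an acceptance within $t$ rounds, and the state given $k$ rejections, are
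\[
\Accept(t)=1-\E\Tr[T_t\rho T_t^\dagger]
\qquad\text{and}\qquad
\rho^{(k)}=\frac{\E[T_k\rho T_k^\dagger]}{1-\Accept(k)}\,.
\]
Whenever we mention $\rho^{(k)}$ we assume that it is defined, that is, $\Accept(k)<1$.

\begin{thm}[Gentle Random Measurement Lemma~{\cite[Theorem 1]{BB}}]\label{thm:BB}
If the $M_i$ are projectors and $X_1,\dots,X_k$ are independent and uniform on $\cM$, then
\[
\|\rho-\rho^{(k)}\|_1\le 4\sqrt{\Accept(\lceil k/2\rceil)}\le 4\sqrt{\Accept(k)}\,.
\]
\end{thm}

Call $X_1,\dots,X_k$ \emph{exchangeable} if permuting its entries does not change its distribution. Uniform sampling from $\cM$, with or without replacement, has this property. Our proof needs nothing more.

\begin{thm}[Gentle Exchangeable Measurements]\label{thm:main}
For every state $\rho$ and every exchangeable sequence $X_1,\dots,X_k$ of two-outcome measurements,
\[
\|\rho-\rho^{(k)}\|_1\le 2\sqrt{3\Accept(\lceil k/2\rceil)}\,.
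\]
\end{thm}

Theorem~\ref{thm:BB} is a special case, since $2\sqrt3<4$ and $\Accept(t)$ is nondecreasing. Theorem~\ref{thm:main} also settles the two-outcome part of the first open problem of Ref.~\cite{BB}, on non-projective measurements. We prove it in Section~\ref{sec:gentle}. Section~\ref{sec:or} gives a brief application of sampling without replacement.

\begin{cor}[Random Permutations Solve Quantum OR]\label{cor:or}
Apply the projective measurements $M_1,\dots,M_m$ to one copy of $\rho$, once each and in uniformly random order. Then
\[
\tfrac14\max_i\Tr[M_i\rho]\le\Accept(m)\le 4\sum_i\Tr[M_i\rho]\,.
\]
\end{cor}

The lower bound is linear in $\max_i\Tr[M_i\rho]$, whereas those stated in Refs.~\cite{HLM,BB} are quadratic. The upper bound is Gao's, and is twice the one given in Ref.~\cite{BB} for $m$ independent draws.

\subsection{Techniques}\label{sec:techniques}

We follow the expected overlap $f_t$ between the initial vector and the unnormalized vector left by $t$ rejections. The drop $f_t-f_{t+1}$ is the change caused by deleting the last of $t+1$ measurements. By exchangeability we may delete the middle one instead. Read from the outside inwards, each remaining half is a run of the original experiment, about to be tested by the deleted measurement. The drop at time $t$ is therefore at most the probability of first accepting at time about $t/2$. Summing over $t$ gives the theorem and explains the index $\lceil k/2\rceil$.

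For comparison, Ref.~\cite{BB} introduces a \emph{blended measurement}, whose rejecting operator is $(1-\frac1m\sum_iM_i)^{1/2}$. By independence, $1-f_t$ is the probability that $t$ blended measurements yield an acceptance. That proof then establishes a trace inequality for averaged matrix products (Lemma~8 and Corollary~10), a monotonicity property of repeated blended measurements (Lemma~15, via Lemma~50 and Corollary~51), and a comparison between the two processes (Corollary~21). These give $1-f_{2n}\le2\Accept(n)$ (Theorem~23), which is combined with a fidelity bound (Lemma~18 and Corollary~19). Our proof has no second process, no trace inequality and no monotonicity step. Remark~\ref{rmk:different} shows that it applies in cases where the monotonicity and the inequality $1-f_{2n}\le2\Accept(n)$ are both false.

Several of our ingredients have precedents. The overlap $f_t$ and the use of purification are shared with Ref.~\cite{BB}. Sen~\cite{Sen} measured disturbance by the Euclidean distance between unnormalized vectors. O'Donnell and Venkateswaran~\cite{OV} proved Gao's bounds by telescoping an overlap against first-acceptance probabilities, and their step corresponds to deleting the last measurement. Sun, Luo and Ye~\cite[Lemma 3]{SLY} bounded the mean of a randomly permuted product of projectors by the mean projector. They expanded squares around a middle factor, as in $(P_i-P_l)P_j(P_i-P_l)\ge0$, and we expand a square of the same kind. What we add is the use of deletion to charge the loss of overlap at time $t$ to acceptance at time $t/2$.

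\section{Notation and Preliminaries}\label{sec:prelim}

Hilbert spaces are finite dimensional, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the trace norm. We use two textbook facts. A partial trace does not increase the trace norm. Unit vectors $a,b$ satisfy
\begin{equation}\label{eq:pure}
\|aa^\dagger-bb^\dagger\|_1=2\sqrt{1-|\langle a,b\rangle|^2}=2\min_{c\in\mathbb C}\|a-cb\|\,.
\end{equation}

Fix a purification $\psi$ of $\rho$, and let all measurements act trivially on the purifying system. Define
\[
\psi_t=K_t\cdots K_1\psi\,,\qquad
f_t=\re\E\langle\psi,\psi_t\rangle\,,\qquad
q_t=\E\langle\psi_t,X_{t+1}\psi_t\rangle\,.
\]
Empty products are the identity, so $\psi_0=\psi$ and $f_0=1$. The number $q_t=\E\|\psi_t\|^2-\E\|\psi_{t+1}\|^2$ is the probability that the first acceptance comes after exactly $t$ rejections. Hence
\begin{equation}\label{eq:accept}
\Accept(t)=1-\E\|\psi_t\|^2=q_0+\dots+q_{t-1}\,.
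\end{equation}

\section{Gentle Measurement Lemmas}\label{sec:gentle}

Throughout this section $X_1,\dots,X_k$ is exchangeable. Thus the entries in any $t$ distinct positions, listed in any fixed order, are distributed as $X_1,\dots,X_t$.

\subsection{Technical Lemma}

\begin{lem}[Deletion]\label{lem:delete}
If $r,s\ge0$ and $r+s=t<k$, then $2(f_t-f_{t+1})\le q_r+q_s$.
\end{lem}

\begin{proof}
Cut the product $K_{t+1}\cdots K_1$ at the factor $K=K_{r+1}$, by setting
\[
u=K_r\cdots K_1\psi\qquad\text{and}\qquad v=K_{r+2}\cdots K_{t+1}\psi\,.
\]
Then $\langle v,Ku\rangle=\langle\psi,\psi_{t+1}\rangle$. Deleting $K$ leaves $\langle v,u\rangle$, which by exchangeability is distributed as $\langle\psi,\psi_t\rangle$. Therefore
\begin{align*}
2(f_t-f_{t+1})&=\E\big[2\re\langle v,(1-K)u\rangle\big]\\
&\le\E\langle u,(1-K)u\rangle+\E\langle v,(1-K)v\rangle\\
&\le\E\langle u,X_{r+1}u\rangle+\E\langle v,X_{r+1}v\rangle=q_r+q_s\,.
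\end{align*}
The second line expands $\langle u-v,(1-K)(u-v)\rangle\ge0$. The third uses $1-K\le1-K^2=X_{r+1}$, which is an equality for projectors. The last term equals $q_s$ because $(X_{t+1},X_t,\dots,X_{r+1})$ is distributed as $(X_1,X_2,\dots,X_{s+1})$.
\end{proof}

\subsection{Gentle Random Measurements}

We now cut each product in the middle and sum.

\begin{lem}\label{lem:square}
$\E\|\psi-\psi_k\|^2\le3\Accept(\lceil k/2\rceil)$.
\end{lem}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$ and $n=\lceil k/2\rceil$. By \eqref{eq:accept} and Lemma~\ref{lem:delete},
\[
\E\|\psi-\psi_k\|^2=2(f_0-f_k)-\Accept(k)
\le\sum_{t=0}^{k-1}\big(q_{\lfloor t/2\rfloor}+q_{\lceil t/2\rceil}\big)-\sum_{t=0}^{k-1}q_t\,.
\]
The first sum contains each of $q_0,\dots,q_{n-1}$ at most four times. Its only other term is a single $q_n$, when $k=2n$. The second sum removes one copy of each of these, leaving at most $3(q_0+\dots+q_{n-1})=3\Accept(n)$.
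\end{proof}

It remains to convert Euclidean distance into trace distance.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_x$ be the probability that $(X_1,\dots,X_k)=x$, and let $\psi_k(x)$ be the corresponding value of $\psi_k$. Record $x$ in an extra register:
\[
\Psi=\sum_x\sqrt{p_x}\;\psi\otimes|x\rangle\,,\qquad
\Phi=\sum_x\sqrt{p_x}\;\psi_k(x)\otimes|x\rangle\,.
\]
Then $\Psi$ purifies $\rho$ and $\Phi/\|\Phi\|$ purifies $\rho^{(k)}$. The two facts of Section~\ref{sec:prelim} and Lemma~\ref{lem:square} give
\[
\|\rho-\rho^{(k)}\|_1\le2\|\Psi-\Phi\|=2\sqrt{\E\|\psi-\psi_k\|^2}\le2\sqrt{3\Accept(\lceil k/2\rceil)}\,.\qedhere
\]
\end{proof}

This proves Theorem~\ref{thm:BB} as well. The rest of the paper is not needed for either theorem.

\begin{rmk}\label{rmk:different}
In our notation, the proof in Ref.~\cite{BB} passes through two statements: the drops $f_t-f_{t+1}$ are nonincreasing, and $1-f_{2n}\le2\Accept(n)$. Both can fail for exchangeable sequences. Let $\psi=|0\rangle$, and let $K_1,K_2$ be, in random order, the projectors onto the real lines at angles $\pm\pi/6$ from $|0\rangle$. Then $(f_0,f_1,f_2)=(1,\frac34,\frac38)$ and $\Accept(1)=\frac14$.
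\end{rmk}

\begin{rmk}\label{rmk:tight}
The constant $3$ in Lemma~\ref{lem:square} is optimal. Fix $0<\lambda<1$ and $\psi=|0\rangle$. For $i=1,\dots,k$, let $M_i$ project onto $\sqrt{1-\lambda}\,|0\rangle+\sqrt\lambda\,|i\rangle$, and apply these once each in random order. The state is orthogonal to $|i\rangle$ until $M_i$ is applied, so $f_t=\lambda^t$ and $q_t=(1-\lambda)\lambda^{2t}$. As $k\to\infty$,
\[
\Accept(\lceil k/2\rceil)\to\frac1{1+\lambda}
\qquad\text{and}\qquad
\E\|\psi-\psi_k\|^2\to2-\frac1{1+\lambda}=\frac{1+2\lambda}{1+\lambda}\,.
\]
The ratio $1+2\lambda$ tends to $3$ as $\lambda\to1$.
\end{rmk}

\section{An Algorithm for Quantum OR}\label{sec:or}

The algorithm shuffles $\cM$, applies each measurement once, and accepts if any of them does.

\begin{proof}[Proof of Corollary~\ref{cor:or}]
Gao's Quantum Union Bound~\cite{Gao} states that projective measurements $M_1,\dots,M_m$, applied to $\rho$ in any fixed order, produce an acceptance with probability at most $4\sum_i\Tr[M_i\rho]$. Averaging over orders gives the upper bound.

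For the lower bound, fix $i$ and condition on $M_i$ being in position $j+1$. The $j$ earlier measurements are still exchangeable. Let $a$ be the conditional probability that one of them accepts, and let $b=\E\|M_i\psi_j\|^2$ be the conditional probability that $M_i$ is the first to accept. The triangle inequality, Lemma~\ref{lem:square} and Cauchy--Schwarz give, in turn,
\[
\sqrt{\Tr[M_i\rho]}=\|M_i\psi\|
\le\sqrt{\E\|\psi-\psi_j\|^2}+\sqrt b
\le\sqrt{3a}+\sqrt b\le2\sqrt{a+b}\,.
\]
So whatever the position of $M_i$, the algorithm accepts with probability at least $a+b\ge\Tr[M_i\rho]/4$.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item What is the best constant in Theorem~\ref{thm:main}? Remark~\ref{rmk:tight} settles this for Euclidean distance, but the passage to trace distance may lose something.
\item Both sides of Lemma~\ref{lem:square} are averages over the sequence. Ref.~\cite{BB} asks whether the disturbance of a typical sequence is controlled by that sequence's own accepting probability. Our argument compares different orderings with each other, and does not answer this.
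\end{enumerate}

\end{document}
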